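\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\title{\textbf{Conditional Lower Bounds for the Unit-Cost Multiple Drone-Delivery Scheduling Problem (MDSP)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the Multiple Drone-Delivery Scheduling Problem (MDSP), $m$ drones with limited batteries choose among $n$ deliveries with fixed time intervals so as to maximize their reward. \cite{anupam23} solved the unit-cost variant in time $O(n^{4m})$ for constant $m$. Assuming the Strong Exponential Time Hypothesis, we determine the best exponent to within $1$: time $O(n^{2m})$ suffices, and time $O(n^{2m-1-\epsilon})$ is impossible for every fixed $m\ge2$ and $\epsilon>0$. We then show that larger batteries hardly help. When $m$ is part of the input, it is NP-hard to earn the original optimum even with every battery multiplied by $m-\epsilon$. The factor $m$ is achievable in randomized polynomial time for polynomially bounded integer rewards. In contrast, if the drones can serve all the deliveries, the factor $(1+\ln m)^2$ is achievable in polynomial time, even for arbitrary costs.
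\end{abstract}

\section{Introduction}

A truck on a fixed route can serve customers by launching drones. Each flight then occupies a known time interval and uses part of a battery. \cite{sorbelli22} formalized the choice of flights as MDSP and proved it NP-hard.

Later, \cite{jana22} gave a $\frac14$-approximation for the case $\Delta\le m$, where $\Delta$ is the maximum degree of the conflict graph. \cite{anupam23} improved the ratio to $\frac13$. Both analyses start from a greedy schedule that earns at least the optimum, using $\Delta$ extra drones and batteries of up to twice the allowed size. \cite{anupam23} also introduced the unit-cost variant and solved it in time $O(n^{4m})$ for constant $m$, with no restriction on conflicts.

The closest known lower bounds on this runtime come from bin packing. \cite{gomes18} showed that equitable coloring of interval graphs is W[1]-hard in the number of colors, and \cite{bringmann26} proved tight conditional bounds for pseudopolynomial bin packing and scheduling. However, filling $m$ bins of capacity $B\le n$ takes only $O(nB^m)$ time, so that problem cannot force an exponent above $m+1$.

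In this paper, we show that the exponent $4m$ can be lowered to $2m$ but, under the Strong Exponential Time Hypothesis (SETH), not below $2m-1$. The reason is that a drone can remember about $\log n$ bits in its battery level and another $\log n$ bits in its current job. Our reduction uses both memories at once. We also ask how much the batteries must grow if the optimum is to be earned efficiently \emph{without} extra drones. Any factor $m-\epsilon$ is NP-hard to achieve.

Section~\ref{sec:2} defines the problem and the networks used in both reductions. Section~\ref{sec:3} proves the bounds on the exponent. Section~\ref{sec:4} proves the lower bound for enlarged batteries and gives two algorithms that mark its limits. Section~\ref{sec:5} lists what remains open.

\section{Problem Definition}\label{sec:2}

An instance consists of $m$ drones, a battery capacity $B$, and $n\ge m$ jobs.
\begin{itemize}
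\item Job $j$ has a nonempty open interval $I_j=(t_j^L,t_j^R)$, a cost $c_j\ge0$ and a reward $p_j\ge0$.
\item An \emph{assignment} is a set of jobs. It is \emph{compatible} if its intervals are pairwise disjoint. Its total cost is denoted by $\mathcal W(\cdot)$.
\item A \emph{family} $S=(S_1,\dots,S_m)$ consists of $m$ disjoint compatible assignments. Its total reward is $\mathcal P(S)$. It is \emph{feasible} if $\mathcal W(S_i)\le B$ for every $i$.
\end{itemize}
We write $\OPT$ for the largest reward of a feasible family. In \emph{unit-cost MDSP} every $c_j$ is $1$, and we may assume that $B\in\{1,\dots,n\}$.

We use SETH \citep{impagliazzo01} only through the following consequence: for no $\delta>0$ can satisfiability of CNF formulas $\varphi$ with $\nu$ variables be decided in time $2^{(1-\delta)\nu}|\varphi|^{O(1)}$. Truth assignments are called \emph{valuations}. A valuation of some of the variables \emph{satisfies} a clause if it makes one of its literals true.

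Interval scheduling can be written as a flow problem \citep{arkin87}. We use this connection in the opposite direction.

\begin{define}[Network and routing]
A \emph{network} is a connected acyclic directed multigraph with a vertex $s$ of in-degree $0$, a vertex $t$ of out-degree $0$, and a set of \emph{required} arcs. A \emph{routing} consists of $m$ arc-disjoint $s$--$t$ paths that together contain every required arc. The \emph{length} of a path is its number of arcs.
\end{define}

Take a network with $n$ arcs, $R$ of them required. Number its vertices $0,\dots,T$ in topological order, with $s=0$ and $t=T$. For $\theta\in\{0,1\}$, the unit-cost instance $\mathcal I_\theta$ has one job for each arc $uv$. Its interval is $(u,v)$. Its reward is $v-u+\theta$, plus $1$ if the arc is required. All rewards are positive integers of size at most $n+2$.

\begin{lemma}\label{lem:network}
\textup{(a)} Every family for $\mathcal I_0$, feasible or not, has reward at most $mT+R$. Equality holds exactly for the routings.

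\textup{(b)} The instance $\mathcal I_1$ has $\OPT=mT+R+mB$ if and only if there is a routing whose paths all have length exactly $B$.
\end{lemma}

\begin{proof}
The intervals of a compatible assignment have total duration at most $T$. Equality holds exactly when they follow one another from $0$ to $T$ without gaps, that is, when their arcs form an $s$--$t$ path. The bonuses for required arcs total at most $R$, with equality exactly when all required arcs are used. This gives (a). In $\mathcal I_1$, a feasible family also earns its number of jobs. This number is at most $mB$, with equality exactly when every drone has $B$ jobs. This gives (b).
\end{proof}

\section{The Exponent of Unit-Cost MDSP (Constant $m$)}\label{sec:3}

\subsection{An $O(n^{2m})$-Time Exact Algorithm}

The dynamic program of \cite{anupam23} has $O(n^{2m})$ subproblems and spends $O(n^{2m})$ time on each. The second factor disappears if we decide one job at a time, as in the pebbling method of \cite{fortune80}.

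\begin{theorem}\label{thm:dp}
For constant $m$, unit-cost MDSP can be solved with $O(n^mB^m)\le O(n^{2m})$ arithmetic operations.
\end{theorem}

\begin{proof}
Sort the jobs by launch time. Let $\mathrm{next}(j)>j$ be the first job launched at or after $t_j^R$, or $n+1$ if there is none. A state gives each drone $i$ a pointer $q_i\in\{1,\dots,n+1\}$ and a load $w_i\in\{0,\dots,B\}$. Initially $q_i=1$ and $w_i=0$. If $j=\min_i q_i\le n$, there are two kinds of move.
\begin{itemize}
\item Skip $j$. Every pointer equal to $j$ becomes $j+1$.
\item Give $j$ to a drone $i$ with $q_i=j$ and $w_i<B$, earning $p_j$. Then $q_i$ becomes $\mathrm{next}(j)$, $w_i$ grows by $1$, and every other pointer equal to $j$ becomes $j+1$.
\end{itemize}
Each move increases the smallest pointer, so the state graph is acyclic and no job is given out twice. Hence every sequence of moves builds a feasible family.

Conversely, let $S$ be feasible. We maintain the invariant that all jobs of $S_i$ not yet given out have index at least $q_i$. If the current job $j$ lies in $S_i$, then $q_i=j$ and we give it to drone $i$. If it lies in no $S_i$, we skip it. Both moves preserve the invariant, so we have built $S$ once all pointers reach $n+1$.

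Thus $\OPT$ is the largest reward of a path from the initial state. There are $(n+1)^m(B+1)^m$ states, each with at most $m+1$ moves.
\end{proof}

\subsection{A Lower Bound of $2m-1$ on the Exponent}

Fix integers $m\ge2$ and $D\ge1$. Let $\varphi$ be a CNF formula with $\nu$ variables and $\kappa\ge1$ clauses. After adding at most $2m-2$ unused variables, split the variables into $2m-1$ equal blocks
\[
X_1,\dots,X_{m-1},\qquad Y_1,\dots,Y_m .
\]
Each block has $N=2^{\nu/(2m-1)}$ valuations.

The valuation of $X_r$ will be stored as a choice among $N$ routes, and that of $Y_d$ in the battery of drone $d$. Clauses are tested on a common lane, where the drones take turns. Changing between a route and the lane uses a number of jobs that depends on the route, and this could corrupt the batteries. We place the meeting points so that these numbers cancel modulo a suitable integer $M$. Storing a value as a choice of route goes back at least to \cite{slivkins10}. Storing one in a sum, by the convexity idea of \cite{behrend46}, follows \cite{abboud19}.

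\subsubsection{Definitions}

\begin{define}[Labels and codes]
A \emph{label of type $d$} is a pair $(d,y)$, where $y$ is a valuation of $Y_d$. It satisfies a clause if $y$ does. Put
\[
b=\lceil (mN)^{1/D}\rceil,\qquad \beta=2\kappa Db+1,\qquad M=\beta^{D+3}.
\]
Give the $mN$ labels $\lambda$ distinct vectors $v(\lambda)\in\{1,\dots,b\}^D$. The \emph{code} of $\lambda$ is
\[
E(\lambda)=1+\sum_{i=1}^{D}v_i(\lambda)\beta^i+\|v(\lambda)\|_2^2\,\beta^{D+1}.
\]
\end{define}

The codes are distinct and satisfy $2\le E(\lambda)<M$. Also $M>(2\kappa+2)N$, because $\beta^D>N$ and $\beta^3\ge2\kappa+2$.

\begin{lemma}\label{lem:code}
Let $0\le c,k\le2\kappa$. If $E(\mu_1)+\dots+E(\mu_k)\equiv cE(\lambda)\pmod M$, then every $\mu_i$ equals $\lambda$.
\end{lemma}

\begin{proof}
In a sum of at most $2\kappa$ codes, the coefficients of $\beta^0,\dots,\beta^D$ are at most $2\kappa b<\beta$. The coefficient of $\beta^{D+1}$ is at most $2\kappa Db^2<\beta^2$. So both sides are less than $M$, and they agree coefficient by coefficient:
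\[
k=c,\qquad \sum_i v(\mu_i)=c\,v(\lambda),\qquad \sum_i\|v(\mu_i)\|_2^2=c\,\|v(\lambda)\|_2^2 .
\]
Expanding the squares now gives $\sum_i\|v(\mu_i)-v(\lambda)\|_2^2=0$.
\end{proof}

\begin{define}[Runs and selectors]
A \emph{run} is a path of $M$ required arcs. Its vertices have \emph{offsets} $0,\dots,M$.

Let $A$ be a finite nonempty set of integers, each at least $2$. A \emph{selector for $A$} consists of a path $w_0w_1\cdots w_{\max A-1}$, a last vertex $w$, and an arc $w_{a-1}w$ for each $a\in A$. None of its arcs is required.
\end{define}

A selector has at most $2\max A$ arcs. The lengths of its $w_0$--$w$ paths are exactly the members of $A$, and all these paths use the arc $w_0w_1$.

\subsubsection{Construction Description}

The network has three parts. Only the arcs of runs are required.

\paragraph{The lane.} The lane leads from $s$ to a vertex $z$. For each clause $C$ in turn it contains the following pieces, with the last vertex of each piece serving as the first vertex of the next.
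\begin{enumerate}
\item There are $m-1$ \emph{free runs}, one owned by each of $X_1,\dots,X_{m-1}$.
\item The \emph{first selector} allows the codes of all labels that satisfy $C$ or have type $m$.
\item There are $m-1$ \emph{gate runs}, one owned by each of $X_1,\dots,X_{m-1}$.
\item The \emph{second selector} allows the codes of all labels that satisfy $C$ or have type less than $m$.
\end{enumerate}
A path that crosses one of these selectors in $E(\lambda)$ arcs is said to \emph{show} $\lambda$ there. A label can be shown at both selectors of $C$ if and only if it satisfies $C$.

\paragraph{The routes.} Each block $X_r$ gets its own \emph{entry path} $s\,e_1\cdots e_{M-1}$ and \emph{exit path} $f_1\cdots f_{M-1}\,z$, on new vertices $e_i,f_i$. Number the valuations of $X_r$ by $x=0,\dots,N-1$.

Given $x$, consider the free runs owned by $X_r$, together with its gate runs for the clauses that $x$ satisfies. List them in lane order as $U_1,\dots,U_k$, where $k\le2\kappa$. Put $a=(2\kappa+2)x+1$, and write $U[i]$ for the vertex of offset $i$ in the run $U$. The \emph{route} of $x$ is the following path of new arcs:
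\[
e_a\to U_1[a+1]\to U_2[a+2]\to\dots\to U_k[a+k]\to f_{a+k+1}.
\]
Its indices lie between $(2\kappa+2)x+1$ and $(2\kappa+2)(x+1)<M$. Therefore different routes are vertex-disjoint, and routes meet the lane only at interior vertices of runs.

\paragraph{The final selectors.} Let $n_0$ be the number of arcs built so far, and put $B=n_0+2$. For each $d=1,\dots,m$, add a selector from $z$ to $t$ for the set
\[
A_d=\{a\in\{2,\dots,B\}:\ B-a\equiv cE(\lambda)\ (\mathrm{mod}\ M)\text{ for some $\lambda$ of type $d$ and }0\le c\le2\kappa\}.
\]
This set is nonempty, since it contains $B$.

\subsubsection{Size and correctness}

The network is acyclic, as the following order shows: $s$, the entry paths, the interior of the lane, the exit paths, $z$, the final selectors, $t$. The lane has $O(\kappa M)$ arcs. The routes have at most $(m-1)N(2\kappa+1)=O(M)$ arcs, and so do the entry and exit paths. The final selectors have at most $2mB$ arcs. For fixed $m$ and $D$, the total is therefore
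\begin{equation}\label{eq:size}
n=O(\kappa M)=O\bigl(\kappa^{D+4}N^{1+3/D}\bigr).
\end{equation}
The network can be built in time $N^{1+3/D}|\varphi|^{O(1)}$. For the sets $A_d$, one first tabulates the residues $cE(\lambda)\bmod M$.

\begin{lemma}\label{lem:height}
The length of every $s$--$z$ path is congruent modulo $M$ to the sum of the codes that it shows.
\end{lemma}

\begin{proof}
Define heights modulo $M$. A vertex of a run has its offset as height, $e_i$ and $f_i$ have height $i$, and $s$ and $z$ have height $0$. This is consistent where two runs meet. Every arc outside the selectors raises the height by $1$, and both ends of every lane selector have height $0$. So the number of arcs of the path outside selectors is divisible by $M$.
\end{proof}

\begin{lemma}\label{lem:main}
The formula $\varphi$ is satisfiable if and only if there is a routing whose paths all have length $B$.
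\end{lemma}

\begin{proof}
Suppose that $\varphi$ has a satisfying valuation. Let $x_r$ be its restriction to $X_r$, and let $\lambda_d$ be the label of its restriction to $Y_d$. Send one drone along the lane. For each $r$, send one drone along the entry path of $X_r$, the route of $x_r$, and the exit path. Wherever one of these routes meets the lane, the two drones there may exchange their continuations. In particular, the free runs of a clause let us bring any chosen drone onto the lane. Drone $d$ will only ever show $\lambda_d$. We treat each clause $C$ as follows.
\begin{itemize}
\item If some $\lambda_d$ satisfies $C$, bring drone $d$ onto the lane and keep it there through both selectors.
\item Otherwise some $x_r$ satisfies $C$. Bring drone $m$ onto the lane for the first selector. Exchange drones in the gate run of $X_r$. The new drone has index less than $m$, so it can cross the second selector.
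\end{itemize}
The resulting paths are arc-disjoint and cover all runs. Drone $d$ reaches $z$ after some number $\ell\le n_0$ of arcs. By Lemma~\ref{lem:height}, $\ell\equiv cE(\lambda_d)\pmod M$ for some $0\le c\le2\kappa$. Hence $B-\ell\in A_d$, and the $d$-th final selector completes its path to length $B$.

Conversely, take a routing whose paths all have length $B$. Every path visits $z$, which has out-degree $m$. So we can number the paths so that path $d$ uses the $d$-th final selector. By the definition of $A_d$, its part from $s$ to $z$ has length congruent to $cE(\lambda_d)$, for some label $\lambda_d$ of type $d$ and some $0\le c\le2\kappa$. The lane has $2\kappa$ selectors, so Lemmas~\ref{lem:code} and~\ref{lem:height} imply that path $d$ shows no label other than $\lambda_d$.

An interior vertex of a route has one run arc and one route arc coming in, and one of each going out. Both run arcs are used, so either both route arcs are used or neither is. Each route is thus used completely or not at all. Since $s$ has out-degree $m$, exactly one path takes the entry path of $X_r$. Hence exactly one route of $X_r$ is used, say that of $x_r$.

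Now let $C$ be a clause that no $x_r$ satisfies. No used route meets the gate runs of $C$. The path that contains the first arc of these runs must come from the first selector of $C$, follow all its gate runs, and cross its second selector. It shows the same label $\lambda_d$ at both selectors, so $\lambda_d$ satisfies $C$. Therefore $x_1,\dots,x_{m-1},\lambda_1,\dots,\lambda_m$ together satisfy $\varphi$.
\end{proof}

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:seth}
Assume SETH. For every fixed $m\ge2$ and $\epsilon>0$, unit-cost MDSP with $m$ drones cannot be solved in time $O(n^{2m-1-\epsilon})$. This holds even if all rewards are integers in $\{1,\dots,n+2\}$.
\end{theorem}

\begin{proof}
Suppose there is such an algorithm. We may assume $\epsilon<1$. Choose $D\ge6(2m-1)/\epsilon$, so that
\[
(1+3/D)(2m-1-\epsilon)\le2m-1-\epsilon/2.
\]
By Lemmas~\ref{lem:network}(b) and~\ref{lem:main}, solving the instance $\mathcal I_1$ of our network decides whether $\varphi$ is satisfiable. By (\ref{eq:size}), the total time is
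\[
N^{2m-1-\epsilon/2}\,|\varphi|^{O(1)}=2^{(1-\epsilon/(4m-2))\nu}\,|\varphi|^{O(1)},
\]
which contradicts SETH.
\end{proof}

\section{Earning the Optimum with Larger Batteries}\label{sec:4}

\begin{define}[$\alpha$-battery algorithm]
An \emph{$\alpha$-battery algorithm} returns a family $S$ of $m$ assignments with $\mathcal P(S)\ge\OPT$ and $\mathcal W(S_i)\le\alpha B$ for every $i$. Here $\OPT$ refers to the original capacity $B$.
\end{define}

The greedy schedule of \cite{jana22} and \citet[Theorem 2]{anupam23} achieves $\alpha=2$, except that it uses $m+\Delta$ drones. We now show how much those extra drones matter.

The closest earlier lower bounds concern $k$ disjoint paths in an acyclic graph, where the longest path is to be minimized. \cite{dokka19} ruled out constant factors unless $\mathrm P=\mathrm{NP}$. \cite{bhaskar25} deduced hardness within $\log^{1-\epsilon}k$ unless NP has quasi-polynomial algorithms. Our bound is linear in the number of paths. It depends on required arcs, which the rewards of MDSP provide, so it does not carry over to their problem.

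\subsection{Hardness of the Factor $m-\epsilon$}

We use the theorem of \cite{barrington89} in the following form. From a CNF formula $\varphi$, written as a formula of logarithmic depth, one can compute in polynomial time a $5$-cycle $\gamma$ and a list of \emph{instructions}. Each instruction reads one variable and, depending on its value, applies one of two permutations of $\{1,\dots,5\}$. Executed in order, the instructions produce $\gamma$ if the valuation satisfies $\varphi$, and the identity otherwise.

Five drones will carry out this program while the others store the valuation. A long chain of required jobs follows the first of the five positions. The drone in that position can be replaced only if $\varphi$ is satisfiable.

\subsubsection{Construction Description}

Let $m\ge6$ and $0<\epsilon<1$. Split the $\nu$ variables into blocks $X_1,\dots,X_{m-5}$, each with at most $N=2^{\lceil\nu/(m-5)\rceil}$ valuations.

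We first form a list of triples by processing the instructions in order. Suppose an instruction reads a variable of $X_r$. For each valuation $x$ of $X_r$, write the permutation selected by $x$ as a sequence of at most four transpositions. For each transposition $(a\ b)$ in this sequence, append
\[
(r,x,a),\quad(r,x,b),\quad(r,x,a).
\]

The network has vertices $g_0,\dots,g_m$ and $h_0,\dots,h_m$, where $g_0=h_0=s$ and $g_m=h_m=t$. For $i=1,\dots,m$, \emph{stage $i$} consists of the following parts.
\begin{itemize}
\item \emph{Slots.} Each entry of the list gets a non-required arc $uv$ on two new vertices, called its slot.
\item \emph{Lanes.} For $a=1,\dots,5$, lane $a$ is a path that alternates between required arcs and the slots of the triples ending in $a$, taken in list order. It begins and ends with a required arc. Lane $1$ leads from $g_{i-1}$ to a new vertex $g_i'$. The other four lead from $h_{i-1}$ to $h_i$.
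\item \emph{Routes.} Each block $X_r$ gets a new vertex $e_r$ and a required arc $h_{i-1}e_r$. For each valuation $x$ of $X_r$, let $u_1v_1,\dots,u_kv_k$ be the slots of the triples beginning with $(r,x)$, in list order. The route of $x$ consists of the non-required arcs
\[
e_rv_1,\quad u_1v_2,\quad\dots,\quad u_{k-1}v_k,\quad u_kh_i .
\]
If $k=0$, it is a single arc $e_rh_i$.
\item \emph{Chain.} A path of $L$ required arcs leads from $g_i'$ to $g_i$.
\end{itemize}
Let $n_0$ be the number of arcs outside the chains. We set $L=\lceil mn_0/\epsilon\rceil$ and $B=L+n_0$. Then
\begin{equation}\label{eq:gap}
(m-\epsilon)B<mL-\epsilon L+mn_0\le mL .
\end{equation}

\subsubsection{Size and correctness}

Arcs between slots go forward in the list, so the network is acyclic. For fixed $\epsilon$, its size and construction time are $N\cdot(m|\varphi|)^{O(1)}$.

\begin{lemma}\label{lem:stage}
If $\varphi$ is satisfiable, there is a routing whose paths all have length at most $B$. Otherwise, every routing has a path of length at least $mL$.
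\end{lemma}

\begin{proof}
Consider one stage of a routing, and a slot $uv$ in it. The only arc into $u$ and the only arc out of $v$ are required. So there are two possibilities. Either the slot is used and neither of its two adjacent route arcs is, or the slot is unused and both of them are used. Each route is therefore used completely or not at all. The only arc into $e_r$ is required, so exactly one route of $X_r$ is used, say that of $x_r$.

Go through the list, keeping track of the drone on the current required arc of each lane and on the current arc of each used route. A triple $(r,x,a)$ with $x\ne x_r$ changes nothing. At a triple $(r,x_r,a)$ with slot $uv$, the drone of lane $a$ reaches $u$ and leaves along the route. The drone of the route reaches $v$ and leaves along lane $a$. So these two drones exchange places. The three triples for $(a\ b)$ thus exchange the drones of lanes $a$ and $b$, and return the route's drone to the route.

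It follows that the stage permutes the drones of the five lanes as the program does on the valuation $(x_1,\dots,x_{m-5})$. Conversely, for any valuation, these same moves take $m$ drones through the stage on disjoint arcs and cover its required arcs.

If $\varphi$ is unsatisfiable, every stage applies the identity. The drone that starts on lane $1$ then traverses all $m$ chains.

If $\varphi$ is satisfiable, use a satisfying valuation in every stage. The chain is then taken by the drone that entered lane $\gamma^{-1}(1)\ne1$. Before stage $i$, some drone has not yet taken a chain. It is at $h_{i-1}$, since for $i>1$ the only drone elsewhere has just taken one. Send it into lane $\gamma^{-1}(1)$. In this way each drone takes exactly one chain, and its path has length at most $L+n_0=B$.
\end{proof}

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:battery}
Fix $0<\epsilon<1$, and consider unit-cost MDSP with rewards in $\{1,\dots,n+2\}$.
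\begin{itemize}
\item[\textup{(a)}] If $m$ is part of the input, there is no polynomial-time $(m-\epsilon)$-battery algorithm unless $\mathrm P=\mathrm{NP}$. There is no randomized one with bounded error unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[\textup{(b)}] Assuming SETH, for every fixed $m\ge7$ there is no $(m-\epsilon)$-battery algorithm with runtime $O(n^{m-5-\epsilon})$.
\end{itemize}
\end{theorem}

\begin{proof}
Run the algorithm on the instance $\mathcal I_0$ of the network. Accept if its output is a routing whose paths all have length at most $(m-\epsilon)B$. If $\varphi$ is satisfiable, Lemmas~\ref{lem:stage} and~\ref{lem:network}(a) give $\OPT=mT+R$. The output must then be a routing, and we accept. If $\varphi$ is unsatisfiable, Lemma~\ref{lem:stage} and (\ref{eq:gap}) show that we reject.

For (a), take $m=\nu+5$. Then $N=2$, and the reduction is polynomial. For (b), we have $n\le2^{\nu/(m-5)}|\varphi|^{O(1)}$. So satisfiability would be decided in time $2^{(1-\epsilon/(m-5))\nu}|\varphi|^{O(1)}$.
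\end{proof}

\subsection{An Algorithm with Factor $m$}

The factor in Theorem~\ref{thm:battery} cannot be raised to $m$, because at that point it is enough to limit the total number of jobs.

\begin{theorem}\label{thm:pool}
Unit-cost MDSP with polynomially bounded integer rewards has a randomized polynomial-time $m$-battery algorithm with bounded error, where $m$ is part of the input.
\end{theorem}

\begin{proof}
Build a bipartite graph. One side has $m$ start vertices and a vertex $j^+$ for each job $j$. The other has $m$ finish vertices and a vertex $j^-$ for each job $j$. Join $j^-$ to every start vertex, and to every $k^+$ with $t_k^R\le t_j^L$, by an edge of weight $(n+1)p_j+1$. With weight $0$, join each $j^+$ to $j^-$, and join each finish vertex to every vertex on the other side.

In a perfect matching, the edge $j^+j^-$ means that $j$ is skipped. The other edges link the remaining jobs into $m$ sequences, possibly empty, from start vertices to finish vertices. No cycle can occur, since launch times increase along the links. So every perfect matching gives a family $S$, and every family arises in this way. The weight of the matching is $(n+1)\mathcal P(S)+\sum_i|S_i|$.

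\cite{mulmuley87} find, in randomized polynomial time, a perfect matching with a prescribed number of red edges whenever one exists. This also handles a prescribed total weight: replace each edge of weight $w\ge1$ by a path of $2w-1$ edges whose odd-numbered edges are red. Try each of the polynomially many weights whose remainder modulo $n+1$ is at most $mB$, repeating to reduce the error, and keep the heaviest matching found. An optimal feasible family is among the candidates, so the result has reward at least $\OPT$. It has at most $mB$ jobs in total, and hence at most $mB$ on each drone.
\end{proof}

\subsection{A Greedy Algorithm When All Jobs Can Be Served}

Theorem~\ref{thm:battery} relies on the choice of which jobs to serve. If all jobs can be served, a much smaller factor is possible. This case amounts to decomposing an acyclic flow of value $m$ into $m$ paths, the longest of which is as short as possible. \cite{pienkosz15} proved that flow problem strongly NP-hard, and \cite{bhaskar25} gave a logarithmic ratio on series-parallel graphs.

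We use the confluent flow theorem of \cite{chen07}. Take a digraph with $m$ sinks and nonnegative vertex demands, and a flow that carries all demands to the sinks. The \emph{congestion} of a vertex is its demand plus its inflow. If some flow has maximum congestion at most $B$, then one can find in polynomial time a flow with maximum congestion at most $(1+\ln m)B$ in which each vertex sends flow along at most one arc. We combine this with a greedy rule, whose analysis resembles that of \cite{azar95} for online load balancing.

\begin{theorem}\label{thm:greedy}
For arbitrary costs and rewards, there is a polynomial-time $(1+\ln m)^2$-battery algorithm for the instances in which some feasible family contains every job.
\end{theorem}

\begin{proof}
Let $\tau_1<\dots<\tau_q$ be the endpoints of the jobs, and put $\tau_{q+1}=\tau_q+1$. Add zero-cost idle jobs $(\tau_i,\tau_{i+1})$ until each such interval is covered by exactly $m$ jobs. Form a digraph on the jobs, with an arc from $j$ to $k$ whenever $t_j^R=t_k^L$. Job $j$ has demand $c_j$, and the sinks are the $m$ jobs on $(\tau_q,\tau_{q+1})$.

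A feasible family containing every original job extends to a partition of this digraph into $m$ paths that end at the sinks. These paths carry a flow with congestion at most $B$. Apply the theorem above. For each non-sink job, let its \emph{parent} be the job to which it sends flow, or any out-neighbor if it sends none. This partitions the jobs into $m$ trees rooted at the sinks, each of total cost at most $K=(1+\ln m)B$.

Now assign the jobs in time order. At $\tau_1$, give one job to each drone. At each of $\tau_2,\dots,\tau_q$, equally many jobs end and start. Give each starting job that has children to the most heavily loaded drone among those that have just finished one of its children. These drones are distinct, because a job has only one parent. Give the other starting jobs to the other freed drones arbitrarily. Every job is served, so only the loads remain to be bounded.

Let $\ell(j)$ be the load of the drone serving $j$ just after it finishes $j$. By the rule, $\ell$ does not decrease from a job to its parent. Let $w_1\ge\dots\ge w_m$ be the final loads, which are the values of $\ell$ at the roots, and put $w_{m+1}=0$.

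Fix $k\le m$. The jobs with $\ell(j)>w_{k+1}$ lie in at most $k$ trees, so they cost at most $kK$ in total. For $i\le k$, the drone with final load $w_i$ spends at least $w_i-w_{k+1}$ on such jobs. Writing $a_k=(w_1+\dots+w_k)/k$, we get $a_k-w_{k+1}\le K$. Hence $a_m\le K$, and for $k<m$,
\[
a_k-a_{k+1}=\frac{a_k-w_{k+1}}{k+1}\le\frac K{k+1}.
\]
Summing gives $w_1=a_1\le K\left(1+\frac12+\dots+\frac1m\right)\le(1+\ln m)^2B$.
\end{proof}

\section{Conclusion}\label{sec:5}

Under SETH, the best exponent for unit-cost MDSP with a fixed number $m\ge2$ of drones lies between $2m-1$ and $2m$. For polynomially bounded integer rewards, earning the optimum in randomized polynomial time is possible with battery factor $m$. It is impossible with factor $m-\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not closed the last unit of the exponent. Our reduction loses it because one drone must always be on the lane, where its position stores no valuation. Both reductions also use many more than $m$ simultaneous jobs. The exact algorithm of \cite{anupam23} allows this, but their $\frac13$-approximation does not. It would be interesting to know whether Theorem~\ref{thm:greedy} extends to every instance with at most $m$ simultaneous jobs, including those where the batteries force some jobs to be dropped.

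\end{document}
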